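# The Asymptotically Minimal Coherence of Noisy Consensus Networks with Average Degree at Most 3.25

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi, Zhang and Patterson showed that the first-order coherence of a large connected network with average degree $\rho$ is asymptotically at least $1/(2\rho)$. We find the asymptotically sharp bound for unweighted networks with $2\le\rho\le3.25$. There is a constant $\sigma$, with $0.35496<\sigma<0.35498$, such that every connected $N$-vertex network has coherence at least $\frac12[1-\sigma(\rho-2)]-3/\sqrt N$. This bound is asymptotically attained exactly for $2\le\rho\le\rho_c$, where $3.25\le\rho_c\le3.3$. For $2<\rho\le\rho_c$, the networks attaining it consist, up to $o(N)$ vertices, of leaves attached to hubs and a core of vertices of degrees three and four.

## I. Introduction

Agents that run a consensus protocol under noise keep fluctuating around their average. The mean steady-state variance of these fluctuations is the first-order coherence $H_{\rm FO}$ [3], [4]. It depends only on the communication graph, and one would like to make it small using few links.

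Yi, Zhang and Patterson [1] proved that a connected graph with $N$ vertices and $M$ edges has $H_{\rm FO}\ge (N-1)^2/(4MN)$. For average degree $\rho=2M/N$, this is asymptotically $1/(2\rho)$. Results of Johnson and Walters [2] on resistor networks raise the bound to $1/(2(\rho-1))$. They also show that at $\rho=3$ a mixed construction beats both the star of triangles and random regular graphs. These results place the minimum at $\rho=3$ between $0.25$ and $0.3227$.

In this paper, we close the gap for $2\le\rho\le3.25$. First, we prove that
$$H_{\rm FO}\ge\tfrac12[1-\sigma(\rho-2)]-3/\sqrt N$$
for every connected unweighted graph, and that the bound is asymptotically sharp exactly up to a critical average degree $\rho_c$ (Theorem III.3). Then we determine the degrees and restrict the adjacencies in local limits of optimal networks. From this we obtain $0.35496<\sigma<0.35498$ and $3.25\le\rho_c\le3.3$ (Theorem VI.2). In particular, the limiting minimum at $\rho=3$ lies between $0.32251$ and $0.32252$. Finally, we show that asymptotically optimal networks with $2<\rho<3.25$ must contain hubs (Theorem VII.1).

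## II. Preliminaries

### A. Graph and Matrix Notation

Graphs are undirected, unweighted and loopless. Parallel edges are allowed unless a graph is called simple. We write $d_v$ for the degree of $v$, and $\mathbf A$, $\mathbf D$, $\mathbf L=\mathbf D-\mathbf A$ for the adjacency, degree and Laplacian matrices.

A *grounded graph* has a distinguished node $o$, the ground. In such a graph, "vertex" means one of the other $n$ nodes, and $m$ counts all edges. Matrices are restricted to the vertices, but degrees include edges to $o$. A *cover* of $G$ is a cover of $G-o$ in which every vertex keeps its edges to $o$. Girth and distances between vertices refer to $G-o$.

### B. Electrical Networks

Every edge is a unit resistor, and $\Omega_{uv}$ denotes effective resistance, which is a metric [5]. For a connected grounded graph, put $T=\operatorname{tr}\mathbf L^{-1}=\sum_v\Omega_{vo}$.

For any grounded graph, let $\gamma_v$ be the Green function at a lift of $v$ to the universal cover:
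$$\gamma_v=d_v^{-1}\sum_{j\ge0}(\mathbf P^j)_{vv},\qquad \mathbf P=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}.\tag{1}$$
Closed walks project to closed walks, so $\gamma_v\le\Omega_{vo}$.

In a tree, the *branch* $t_e$ of a directed edge $e=(v,u)$ consists of $e$ and everything beyond its head $u$. Let $\Gamma$ be the Green function of the branch when $v$ is grounded, and put
$$g=\Gamma(u,u),\qquad h=\sum_w\Gamma(u,w)^2,\qquad c=1-g.$$
Thus $c$ is the conductance of the branch. If $u=o$, then $g=h=0$. Otherwise, let the other branches at $u$, called the *children*, have values $c_i,h_i$. Then
$$S=\sum c_i,\qquad \mu=1+\sum h_i,\qquad g=\frac1{1+S},\qquad h=\mu g^2.\tag{2}$$
The numbers $g,h$ are the increasing limits obtained by iterating (2) from zero. Also, $1/\gamma_v$ is the sum of the conductances of the branches at $v$.

### C. First-Order Noisy Consensus Dynamics

On a connected graph without ground, the states obey $\mathrm dx=-\mathbf Lx\,\mathrm dt+\mathrm dW$, where $W$ is a standard Wiener process. The mean steady-state variance of the deviations from the average is [1], [3]
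$$H_{\rm FO}=\frac{\operatorname{tr}\mathbf L^\dagger}{2N}=\frac1{2N^2}\sum_{i<j}\Omega_{ij}.$$
Let $H_{\min}(N,\rho)$ be its minimum over connected simple graphs with $N$ vertices and average degree at most $\rho$.

### D. Related Work

Minimizing $H_{\rm FO}$ is the problem of A-optimal designs with blocks of size two [6]. The closest work is [2], where the limiting minimum over multigraphs is shown to be convex in $\rho$ and the passage from star-like to near-regular graphs is studied. Table I compares the results at $\rho=3$.

**Table I. Bounds on the limiting minimum of $H_{\rm FO}$ at $\rho=3$.**

| Source | Lower bound | Upper bound |
|---|---|---|
| Yi, Zhang and Patterson [1] | $1/6$ | |
| Star of triangles; random cubic graph [2] | | $1/3$ |
| Johnson and Walters [2, Theorems 13 and 1] | $1/4$ | $0.3227$ |
| This paper | $0.32251$ | $0.32252$ |

We use two results of [2].

- **(JW1)** Every connected grounded graph satisfies $T/n\ge1/(2m/n-1)$ (Lemma 3 and Theorem 13).
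- **(JW2)** For every $s\ge1$, a connected $N$-vertex graph can be joined to a new ground by $s$ edges so that $T/N\le2H_{\rm FO}(1+1/s)+1/s$ (proof of Theorem 2).

Three further ideas come from [2]: mixing leaves with an irregular graph of large girth, grounding a sparse set of vertices, and contracting edges at vertices of high resistance. We also use local weak limits and mass transport [8], [9]. The potential in Section IV is modelled on Kantorovich duality [10].

## III. A Linear Lower Bound for First-Order Network Coherence

Define $\sigma$ as the least number such that
$$\Phi(G):=T-n+2\sigma(m-n)\ge0$$
for all finite connected grounded graphs. By (JW1), $\sigma\le1$. Put
$$\tau=1+2\sigma,\qquad H_0(\rho)=\tfrac12[1-\sigma(\rho-2)].$$
A sequence of connected grounded graphs with $n\to\infty$ is *extremal* if $\Phi=o(n)$. Let $\rho_c$ be the supremum of the limit points of $2m/n$ over all extremal sequences. Finally, let $\tilde\Phi$ be $\Phi$ with $T$ replaced by $\sum_v\gamma_v$.

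The first lemma is a variant of [2, Theorem 10].

**Lemma III.1.** *Let $G$ be a finite grounded graph, possibly disconnected, with all $\gamma_v$ finite. For every $\eta>0$ there is a connected grounded graph $G'$ with $G'-o$ simple, $|m'/n'-m/n|<\eta$, and $T(G')/n'\le\sum_v\gamma_v/n+\eta$. Consequently $\tilde\Phi(G)\ge0$.*

*Proof.* Take finite covers $G_j$ of $G$ with girth tending to infinity, and fix $r$. In each component of $G_j-o$ that contains a cycle, join to $o$ a maximal set of vertices at mutual distance greater than $2r$. For large $j$, this adds at most $1/r$ edges per vertex. The other components have bounded size and are already joined to $o$.

Degrees are bounded, and every vertex has a path of bounded length to $o$. Hence the new Laplacian satisfies $\mathbf L'\succeq\kappa\mathbf I$ with $\kappa>0$ independent of $j$. For $z>0$,
$$\mathbf L'^{-1}\preceq(1+z/\kappa)\,(\mathbf L(G_j)+z\mathbf I)^{-1}.$$
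The normalized trace of the last inverse converges to its value on the universal cover, which is at most $\sum_v\gamma_v/n$. Choose $r$ large, then $z$ small, then $j$ large. ∎

**Lemma III.2.** *We have $\sigma>0.35496$.*

*Proof.* For $i\in\mathbb Z_4$, take a path $A_iB_iC_i$ and a vertex $X_i$ adjacent to $A_i,A_{i+1},B_i,C_i$. Add a vertex $Y$ adjacent to all $C_i$. This graph has $17$ vertices, $28$ edges and no ground edges.

Write $g_{XA}$ for the value of a branch with head $X$ hanging from $A$, and similarly for the other types. Start from the trial values
$$(g_{XA},g_{XB},g_{XC},g_{YC})=(0.38518,\ 0.38354,\ 0.38523,\ 0.38360).$$
To six decimals, (2) gives
$$(g_{AB},g_{CB},g_{BA},g_{BC})=(0.448503,\ 0.448195,\ 0.461198,\ 0.461264),$$
$$(g_{AX},g_{BX},g_{CX},g_{CY})=(0.464334,\ 0.475443,\ 0.464008,\ 0.464359).$$
Applying (2) again returns at most $(0.385177,\,0.383536,\,0.385225,\,0.383595)$ for the first four values. By monotonicity, the trial values are upper bounds. Hence $\gamma_A,\gamma_B,\gamma_C,\gamma_X,\gamma_Y$ are at most $0.56547$, $0.58148$, $0.56501$, $0.46907$, $0.46674$. Thus $\sum_v\gamma_v\le9.19086$, and Lemma III.1 gives $22\sigma\ge17-9.19086$. ∎

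**Theorem III.3.**

1. *Every connected graph with $N$ vertices and average degree $\rho$ satisfies $H_{\rm FO}\ge H_0(\rho)-3/\sqrt N$.*
2. *If $2\le\rho\le\rho_c$, then $H_{\min}(N,\rho)\to H_0(\rho)$ as $N\to\infty$.*
3. *If $\rho>\rho_c$, then $\liminf_N H_{\min}(N,\rho)>H_0(\rho)$.*

*Proof.* Since $\rho\ge2-2/N$, part 1 is clear when $H_{\rm FO}\ge1/2$. Otherwise, (JW2) with $s=\lceil\sqrt N\rceil$ gives a grounded graph with
$$0\le\Phi/N\le2\,(H_{\rm FO}-H_0(\rho))+6/\sqrt N.\tag{3}$$
This proves part 1. If part 3 failed, the minimizers along a subsequence would have average degree tending to $\rho$, by part 1. By (3) they would give an extremal sequence, contradicting $\rho>\rho_c$.

For part 2, let $2<\rho<\rho_c$ and $\eta>0$. Lemma III.1 gives a connected $G'$ with $G'-o$ simple, $2m'/n'>\rho$ and $\Phi(G')\le\eta n'$. A leaf attached to $o$ contributes zero to $\Phi$. Copies of $G'$ with a common ground, together with such leaves, therefore give graphs of every large order with $2m/n\to\rho$ and $T/n\le2H_0(\rho)+\eta+o(1)$.

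Replace $o$ by a clique of order $\lceil\log N\rceil$, and distribute the ground edges so that the graph is simple. The numbers of copies and leaves can be chosen to give exactly $N$ vertices and at most $\rho N/2$ edges. By Thomson's principle, the resistance from $v$ to a fixed clique vertex is at most $\Omega_{vo}+2/\log N$. The triangle inequality now gives $H_{\rm FO}\le H_0(\rho)+\eta/2+o(1)$.

The star handles $\rho=2$, and monotonicity in $\rho$ handles $\rho=\rho_c$. ∎

It remains to bound $\sigma$ from above and to locate $\rho_c$.

## IV. A Potential for Optimal Networks

### A. Cores and Optimal Trees

We *prune* a connected grounded graph by repeating two steps for as long as possible.

- Delete a leaf. If its neighbour is $u$, this lowers $\Phi$ by $\Omega_{uo}$, which is at least $1/d_u$ when $u\ne o$.
- If four vertices of degree two are consecutive, contract the middle edge. Its ends have resistance at least $6/5$ to $o$, so this lowers $\Phi$ by at least $1/5$.

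Both steps preserve $m-n$. Since $2(m-n)=\sum_v(d_v-2)+d_o$, a pruned graph has $n=O(m-n)$. Also, every graph has $2\sigma(m-n)\le n+\Phi$. By the minimality of $\sigma$, there are graphs with $m>n$ and $\Phi/(m-n)\to0$. Pruning them, and taking copies with a common ground, gives an extremal sequence with $\liminf m/n>1$.

Fix any extremal sequence with $\liminf m/n>1$. Prune it, and pass to a subsequence along which the degree distribution converges. Merge into $o$ all vertices of degree above a threshold that tends to infinity slowly enough to make the remaining degrees uniformly integrable. Discard loops. Only $o(n)$ vertices are merged, and each raises $\Phi$ by at most $\tau$. Each discarded loop lowers $\Phi$ by $2\sigma$, so there are $o(n)$ loops. The resulting *cores* $G_k$ form an extremal sequence.

By uniform integrability, the universal covers of the cores, rooted at a uniform vertex, converge along a subsequence to a unimodular random tree [9]. Call the trees in its support *optimal*. Every finite neighbourhood in an optimal tree occurs in the covers with density bounded away from zero.

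In these trees, a finite connected set $U$ has $|\partial U|=2+\sum_{v\in U}(d_v-2)$ outgoing edges. There are no leaves and no four consecutive vertices of degree two, so
$$\textstyle\sum_{v\in U}d_v\le C|\partial U|\tag{4}$$
for an absolute constant $C$. Cheeger's inequality [7, Ch. 6] gives $\|\mathbf P\|\le\theta<1$, so (1) converges uniformly. Since $0\le\tilde\Phi\le\Phi=o(n)$, the root $v$ satisfies
$$\mathbb E\,[\gamma_v-1+\sigma(d_v-2+d_v^o)]=0,\tag{5}$$
where $d^o_v$ counts its ground edges.

### B. Construction of the Potential

A *cluster* is a finite tree $K$ with one or more branches of optimal trees attached to it. Its cost is
$$F(K)=\sum_{v\in K}\Big[\gamma_v\Big(1+\sum_{t_i\text{ attached at }v}h_i\Big)-1+\sigma(d_v-2)\Big],$$
where $\gamma_v$ and $d_v$ refer to the assembled tree. We also allow two branches, not both with head $o$, to be glued along their initial edges to form an edge $e=(v,u)$. With $\bar e=(u,v)$, the cost of this cluster is $h_e\gamma_v+h_{\bar e}\gamma_u$, where $\gamma_o=0$.

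By the Schur complement formula, attaching a branch at $v$ raises the trace of its Green function by $h\gamma_v$. Differences of costs therefore measure changes in $\tilde\Phi$. A cluster is *optimal* if the assembled tree is optimal.

**Lemma IV.1.** *There is a real function $\psi$ on branches of optimal trees such that $\sum_i\psi(t_i)\le F(K)$ for every cluster $K$ with branches $t_i$. Equality holds for optimal clusters.*

*Proof.* Let optimal clusters $K_1,\dots,K_a$ and arbitrary clusters $K'_1,\dots,K'_b$ use the same multiset of branches. We first show that $\sum F(K'_i)\ge\sum F(K_i)$. Suppose instead that the difference is $-\eta<0$.

Choose $r$ large, and then $k$ and $J>r$ large. We modify $G_k$ in rounds. In each round, pass to a finite cover of very large order and girth, which preserves $\tilde\Phi/n$. Choose equally many copies of the $r$-neighbourhoods of $K_1,\dots,K_a$, including their degrees. Take them at mutual distance greater than $10J$ and disjoint from those used earlier. Group them into $a$-tuples, and in each tuple replace the $K_i$ by the $K_i'$. Call one such replacement an operation.

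Each neighbourhood initially has density bounded below, and each vertex lies in boundedly many copies. These bounds depend on $r$ but not on $k$ or $J$. Degrees are bounded for fixed $k$. Hence finitely many rounds bring the number of operations per original vertex up to some $\lambda=\lambda(r)>0$.

Inequality (4) persists with a constant independent of $r,k,J$. Indeed, suppose $U$ meets $j$ new clusters. Removing them and applying (4) to the remaining pieces gives $\sum_Ud_v\le C'(|\partial U|+j)$. If $j\le1$, then $j\le|\partial U|$. If $j\ge2$, then $j\le2|U|/r$, and this term is absorbed by the left side. Thus $\|\mathbf P\|\le\theta'<1$ on all the universal covers involved.

Truncating (1) at length $J$ therefore costs $O(\theta'^J)$ per vertex. An operation changes boundedly many entries of $\mathbf P$ and $\mathbf D^{-1}$, and its $2J$-neighbourhood is a forest before and after the change. By telescoping, it changes the sum over vertices of the $j$th term of (1) by $O((j+1)\theta'^j)$ for $j\le J$. For $j\le r$, the change is the same as for the clusters with their full branches. So, for large $r$, each operation lowers the truncated $\tilde\Phi$ by at least $\eta/2$. The final value of $\tilde\Phi$ per original vertex is at most
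$$o_k(1)+O(\theta'^J)-\lambda\eta/2<0,$$
contrary to Lemma III.1.

Now consider the real vector space whose basis is the set of branches, and let $[K]$ be the sum of the branches of $K$. Define
$$\mathcal P(\xi)=\inf\Big\{\sum b_jF(K'_j)-\sum a_iF(K_i)\ :\ \sum b_j[K'_j]-\sum a_i[K_i]=\xi\Big\},$$
where $a_i,b_j\ge0$ and the $K_i$ are optimal. Every $\xi$ has such a representation, because a branch can be attached to a single vertex and $-t_e=t_{\bar e}-(t_e+t_{\bar e})$. The first part and rational approximation give $\mathcal P(0)=0$. Hence $\mathcal P$ is finite and sublinear. The Hahn–Banach theorem gives a linear $\psi\le\mathcal P$, which has both required properties. ∎

### C. Local Inequalities

For a directed edge $e=(v,u)$ of an optimal tree, with branch values $g,h,c$, put
$$p=c\gamma_v,\qquad x=p_{\bar e},\qquad q=1-p-x,\qquad \ell=\tau c-h,$$
$$\varepsilon_e=\psi(t_e)-\sigma+\ell\gamma_v-c\gamma_v^2 .$$
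The numbers $p$ at a vertex sum to one. From $\gamma_v=g_{\bar e}/(1-gg_{\bar e})$ we get
$$q=c(1-p),\qquad q\gamma_v=p(1-p),\qquad 1/q=1+1/S_e+1/S_{\bar e},$$
with $S=\infty$ when the head is $o$. Equality in Lemma IV.1, for one vertex and for one edge, reads
$$\sum_{e\text{ leaving }v}\varepsilon_e=0,\qquad q(\varepsilon_e+\varepsilon_{\bar e})=-Q,\tag{6}$$
where
$$\begin{aligned}Q&=p^2(1-p)+x^2(1-x)-q+\tau q^2\\&=\tfrac14(1-q)^2(1+q)+\tfrac14(3q-1)(p-x)^2-q+\tau q^2.\end{aligned}\tag{7}$$

**Lemma IV.2.** *For $e=(v,u)$ with $v\neq o$, the following hold.*

- (a) *For every integer $k\ge1$, $c\varepsilon\le(\frac1k-p)(\frac1k+p-\ell)$.*
- (b) *If $\frac1{k+1}\le p\le\frac1k$, then $c\varepsilon\le(\frac1k-p)(p-\frac1{k+1})$ and $\varepsilon\le\frac{p\gamma_v}{4k(k+1)}$.*
- (c) *If $p\ge\frac12$ and $c\le\frac34$, then $\varepsilon\le0$.*
- (d) *$\ell\ge\tau(2c-1)$.*
- (e) *If $u$ is a vertex of degree three, $c\ge\frac12$ and $h\ge g/2$, then $\varepsilon\le\frac14-\sigma+\frac{\ell^2}{4c}$.*
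- (f) *If $u=o$, then $\varepsilon_{\bar e}=0$ and $\ell_{\bar e}\le0$.*

*Proof.* Attaching $k$ copies of any branch $t$ to one vertex gives
$$\psi(t)\le\sigma+(1-k\ell)/(k^2c).\tag{8}$$
This is (a). Letting $k\to\infty$ gives $\psi\le\sigma$.

For (b), average (a) for $k$ and $k+1$, with the weights that give $1/k$ and $1/(k+1)$ the mean $p$. Then $\ell$ cancels. The second bound follows from $(a-p)(p-b)\le p^2(a-b)^2/(4ab)$.

If $u\ne o$, subtracting the equalities for the vertex $u$ and the edge $e$ gives
$$\psi(t_e)=\sum_{\text{children}}\psi(t_i)-\mu g+1-\sigma(d_u-2).\tag{9}$$
Attaching the children alone to a new vertex now yields $\psi(t_e)\le h/c-\sigma$. Combine this with (a) for $k=2$, using weights $2p-1$ and $2-2p$. The result is $c\varepsilon\le(p-\frac12)(2c-1-p)$, which proves (c).

Part (d) is trivial if $u=o$. Otherwise, the equality at $u$ and $\psi\le\sigma$ give $\gamma_u\mu\le\tau$. Since $\gamma_u\ge g$, we get $h\le\tau g$, which is (d).

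For (e), attach two copies of each child to one vertex. By (9),
$$\psi(t_e)\le\frac14-\frac{S-1}{4S}\Big(\frac{2h}g-1\Big)\le\frac14 .$$
Also $\ell\gamma_v-c\gamma_v^2\le\ell^2/(4c)$.

For (f), we have $\psi(t_e)+\psi(t_{\bar e})=0$, and (8) with $k=1$ gives $\psi(t_e)\le-\sigma$. Hence $\psi(t_{\bar e})=\sigma$. Then (8) for large $k$ forces $\ell_{\bar e}\le0$. ∎

By (6), if every edge leaving $u$ satisfies $\varepsilon\le Bp\gamma_u$, then
$$-q\varepsilon_{\bar e}\le Bx(1-x)^2.\tag{10}$$
By (f), this also holds for $u=o$. By (b), $B=1/8$ is always allowed.

## V. Structure of Optimal Trees

Throughout this section we use $\sigma\ge0.35495$, that is, $\tau\ge1.7099$. Letters (a)–(f) refer to Lemma IV.2.

**Lemma V.1.** *An optimal tree has no vertex of degree two and no ground edge.*

*Proof.* **Step 1: vertices of degree two are not adjacent.** Comparison with a cubic tree whose edges are subdivided three times gives $c\ge1/8$ for every branch. Suppose $u_1v_1v_2u_2$ is a path with $d_{v_1}=d_{v_2}=2$, where the $u_i$ may be $o$. Its three edges have the same $q$, and $q\ge1/17$. Put $a=p_{u_1v_1}$, $b=p_{u_2v_2}$ and $s=a+b=1-3q\le14/17$.

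By (6) and (10), the three values of $Q$ sum to at most $s/8$. By (7), their sum is
$$3qs^2+3abs+(3\tau-5)q^2\ \ge\ s^2(1-s)+0.0144(1-s)^2.$$
This exceeds $s/8$: for $s\ge0.15$ we have $s(1-s)>1/8$, and for $s\le0.15$ we have $0.85s^2+0.01>s/8$. This is a contradiction. The same comparison, with one subdivision, now gives $c\ge1/4$.

**Step 2: at a vertex $v$ of degree at least three, $\varepsilon\le p\gamma_v/24$. If $\gamma_v\le4/9$, then $\varepsilon\le p\gamma_v/48$.**

Here $p\le2/3$. For the first bound, (b) and (c) leave only the case $p>1/2$, $c>3/4$. Put $y=1-p\in[\frac13,\frac12]$. Then $x=y(1-c)\le1/8$ and $\gamma_u<1/3$, so (10) applies with $B=1/48$. Moreover,
$$Q\ge y^2(y-0.3)+(1-3.4y)x+2.575x^2\ge y^2(y-0.3)-\frac{(3.4y-1)^2}{10.3}>0,$$
since the last cubic is positive at $\frac13$ and $\frac12$ and has no local minimum between them. Hence $q\varepsilon\le1/384<p^2(1-p)/24$, as required.

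For the second bound, (b) leaves only $p>1/3$. Then $c>3/4$, and (d) gives $\ell\ge\frac12+\frac49c\ge\frac12+p$. So $\varepsilon\le0$ by (a) with $k=2$.

**Step 3: there is no vertex of degree two.** Let $v$ be one, with neighbours $u_1,u_2$. Put $a=p_{u_1v}\ge b=p_{u_2v}$ and $s=a+b=1-2q$. Both branches at $v$ have $c\ge1/3$, so $q\ge1/6$ and $s\le2/3$. The sum $Q^*$ of the two values of $Q$ satisfies
$$Q^*=2qs^2+(3s-1)ab-q+(2\tau-1)q^2\ge P_0(s)+(3s-1)ab,$$
where $P_0(s)=(1-s)(s^2-0.60495s+0.10495)$ is increasing on $[\frac13,\frac23]$.

Suppose $s\ge0.35$. Step 2, (10) and concavity give $Q^*\le s(1-s/2)^2/24$. At $s=0.35$ this is below $0.01$, whereas $P_0>0.0102$. On $[0.35,\frac23]$ its derivative is below $0.02$, whereas $P_0'>0.04$. This is a contradiction.

Suppose $s\le0.35$. Then $\gamma_{u_2}=b(1-b)/q<4/9$, so
$$Q^*\le\frac{a(1-a)^2}{24}+\frac{b(1-b)^2}{48}\le\frac{0.064+0.32a}{24}+\frac{0.0171+0.64b}{48}\le0.003023+\frac s{75}.$$
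For $s\ge1/3$, this contradicts $P_0(1/3)>0.0096$. For $s\le1/3$, use $ab\le s^2/4$ and expand in $w=s-0.29$:
$$P_0(s)+\frac{(3s-1)s^2}4-0.003023-\frac s{75}\ \ge\ 4\cdot10^{-5}-5\cdot10^{-4}|w|+w^2>0.$$
This is again a contradiction.

All degrees are therefore at least three. Induction in (2) gives $h\le g\le1/2$, and so
$$c\ge1/2,\qquad \ell\ge2.7c-1>0\tag{11}$$
for every branch. By (f), there is no ground edge. ∎

**Lemma V.2.** *In an optimal tree, all degrees are three or four, and no two vertices of degree four are adjacent.*

*Proof.* If $\ell\le1/2$, then (11) gives $c\le5/9$. So the head has degree three, and $h=\tau c-\ell>g/2$. Now (e), and (a) with $k=4$, give
$$\varepsilon\le\min\Big\{\frac{\ell^2}{4c}-0.10495,\ \frac{(1/2-\ell)^2}2\Big\}\le0.00081\qquad(\ell\le1/2).\tag{12}$$
For the last inequality, split at $\ell=0.4599$.

Suppose $d_v\ge5$. Every edge leaving $v$ has $p\le c/(c+2)<1/3$. There are three cases.

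- If $p\ge1/4$, then $c\ge2/3$ and $\ell\ge0.8$. So $\varepsilon<0$ by (a) with $k=3$.
- If $p<1/4$ and $\ell>p+1/4$, then $\varepsilon<0$ by (a) with $k=4$.
- Otherwise $\ell\le1/2$, so $\frac12\le c\le\frac59$ and $\ell^2/(4c)\le(\frac14+\frac25c)^2/(4c)\le0.10125$. So $\varepsilon<0$ by (12).

This contradicts (6). Hence all degrees are three or four. A branch then has $c\le4/7$ if its head has degree three, and $3/5\le c\le2/3$ otherwise.

Suppose an edge joins two vertices of degree four. Let $e_1,\dots,e_6$ be the other edges leaving its ends, and put $\xi=\sum(c_i-\frac12)$. For the given edge,
$$q\ge\frac{2.25+1.5\xi}{5.25+2.5\xi}\ge\frac37+0.065\min\{\xi,\tfrac12\}.$$
The function $(1-q)^2(1+q)/(4q)-1+1.7099q$ is convex. At $3/7$ its value exceeds $0.0049$ and its slope exceeds $0.313$. By (6) and (7),
$$\textstyle\sum_i\varepsilon_{e_i}=Q/q\ge0.0049+0.02\min\{\xi,\frac12\}.\tag{13}$$

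We claim that each $e_i$ has $\varepsilon\le0.00081+0.02\min\{c-\frac12,\frac1{14}\}$, which contradicts (13). Note that $p\le c/(c+1.6)<1/3$.

- If $p\le1/4$, use (12) when $\ell\le1/2$, and (a) with $k=4$ otherwise.
- If $c\ge3/5$, then $\ell>p+1/3$ by (11), so $\varepsilon<0$ by (a) with $k=3$.
- In the remaining case, $8/15<c\le4/7$. Then (b) gives $\varepsilon\le(p-\frac14)/(12c)\le0.055(c-\frac8{15})$, which implies the claim. ∎

Call a branch a *3-branch* or a *4-branch* according to the degree of its head.

**Lemma V.3.** *In an optimal tree, the vertices of degree three induce a disjoint union of paths. Every 4-branch has $3/8\le g\le0.393$.*

*Proof.* We first need a rough upper bound on $\tau$. We have $Q/q=(p\gamma_v-\tau p+\sigma)+(x\gamma_u-\tau x+\sigma)$. By (5) and mass transport, the sum of $Q/q$ over the edges at the root has mean zero, so some edge has $Q\le0$. Since $q\ge1/3$, (7) gives $q^3+(4\tau-1)q^2-5q+1\le0$. For $\tau=1.715$, the minimum of this cubic over $q>0$ is attained near $0.388$ and exceeds $0.0005$. Hence $\tau<1.715$.

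All children of a 4-branch are 3-branches. Taking infima in (2), we obtain
$$\text{4-branches: }\ \tfrac38\le g\le\tfrac25,\ \ \tfrac{43}{160}\le h\le\tfrac25;\qquad\text{3-branches: }\ g\ge\tfrac49,\ \ h\ge\tfrac{41}{135}.$$
If a 3-branch has a 3-branch as a child, then
$$g\ge72/157,\qquad h\ge1.572g^2>0.33.\tag{14}$$

Suppose a vertex $v$ of degree three has three 3-branches $t_1,t_2,t_3$, with $h_3$ the least of their $h$-values. Then $\gamma_v\ge0.6$.

**Case 1: $h_3<0.33$.** Let $u$ be the head of $t_3$. By (14), its children $t_4,t_5$ are 4-branches. Put $c_i(z)=c_i+zh_i$. The cost of the cluster $\{v,u\}$ is $Z'(0)/Z(0)-2+2\sigma$, where
$$Z(z)=(1+z+c_1(z)+c_2(z))\,(1+z+c_4(z)+c_5(z))-1.$$
Exchanging $t_2$ and $t_4$ adds $(c_4(z)-c_2(z))(c_5(z)-c_1(z))$ to $Z$. By Lemma IV.1 the cost cannot decrease, so
$$\frac{h_4-h_2}{c_4-c_2}+\frac{h_5-h_1}{c_5-c_1}\ge\gamma_v(1+h_1+h_2)+\gamma_u(1+h_4+h_5)>1.8.$$
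Both denominators are at least $2/45$. Since $h_3\ge\frac{16}{81}(1+h_4+h_5)$, each numerator is below $0.071$, and their sum is below $0.011$. The left side is thus below $1.6$, a contradiction.

**Case 2: $h_3\ge0.33$.** We show that each edge leaving $v$ has $\varepsilon<0$, contradicting (6).

If $c\le0.532$, then (14) applies, since two 4-branch children would give $c\ge6/11$. Hence
$$\ell\le1.715c-1.572(1-c)^2<\tfrac14+0.6c\le\tfrac14+p.$$
Since $p>1/4$, (a) with $k=4$ gives $\varepsilon<0$.

If $0.532\le c\le5/9$, gluing two copies of the branch gives $\psi\le hg/(1-g^2)$. Therefore
$$\varepsilon\le h\Big(\frac g{1-g^2}-\gamma_v\Big)+c\gamma_v(1+2\sigma-\gamma_v)-\sigma .$$
The right side does not decrease when we substitute, in turn, $h=0.33$, $\gamma_v=0.6$ and $\sigma=0.35495$. It is then convex in $c$, and below $-0.0002$ at both endpoints.

This proves the first assertion. It follows that a 3-branch hanging from a vertex of degree three has a 4-branch as a child. The supremum $z\le1/2$ of $g$ over such branches satisfies $z\le1/(2.6-z)$, so $z<0.46934$. Every 3-branch then has $g<0.48513$, and every 4-branch has $g<0.393$. ∎

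## VI. The Slope and the Critical Average Degree

Call an edge between degrees three and four a *link*. A maximal path of $k$ vertices of degree three has $k+2$ links. For a link $i$, let $u_i$ and $y_i$ be the $g$-values of its 4-branch and its 3-branch. Put
$$u_0=\tfrac5{13},\qquad y_0=\tfrac7{15},\qquad\gamma_0=\tfrac{15}{32},\qquad\alpha=0.458,\qquad\eta_i=y_i-y_0.$$

**Lemma VI.1.** *We have $\sigma<0.35498$. The mean degree of the limiting tree of Section IV lies in $[3.25,3.3]$.*

*Proof.* **Step 1: linearization.** For a path with $k$ vertices, regard $\Psi=\sum_v\gamma_v+\alpha\sum_iy_i$ as a function of its inputs $u_i$. Each term is a diagonal entry of the inverse of a positive definite matrix that is affine in the $u_i$. So $\Psi$ is convex. Let $\Psi_k$ and $\beta_i>0$ be its value and partial derivatives when all $u_i=u_0$. Then
$$\Psi\ge\Psi_k+\textstyle\sum_i\beta_i(u_i-u_0).\tag{15}$$

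At a vertex of degree four, $\gamma=1/(4-\sum_j y_j)$ and $u_i=1/(4-\sum_{j\ne i}y_j)$. Bound both below by their tangent planes at $y_0$, and put $b_i=u_0^2\beta_i-(\alpha-\gamma_0^2)/3$. This gives
$$\gamma+\sum\beta_i(u_i-u_0)-\alpha\sum\eta_i\ \ge\ \gamma_0+\Big(\sum b_i\Big)\Big(\sum\eta_i\Big)-\sum b_i\eta_i\ \ge\ \gamma_0-\sum\omega_i,\tag{16}$$
where $\omega_i=2b_i^2-b_i\eta_i+\eta_i^2/2$. The last step uses $ab\ge-\frac12(a-b/2)^2$ and the Cauchy–Schwarz inequality for four terms.

Let $\nu_k$ be the number of $k$-vertex paths per vertex, and let $\Pi_k$ bound $\sum\omega_i$ over the links of such a path. Put
$$U_k=k+(k+2)\Big(\frac{1-\gamma_0}4+\alpha y_0\Big)-\Psi_k.$$
Add (15) and (16), using mass transport. By (5),
$$\sum_k\nu_k\Big[\sigma\,\frac{3k+2}2-U_k-\Pi_k\Big]+\nu_\infty\Big[\frac{3\sigma}2-U_\infty-\Pi_\infty\Big]\le0.\tag{17}$$
Here $\nu_\infty$ is the density of vertices on two-way infinite paths, and $U_\infty,\Pi_\infty$ are taken per vertex. On those paths we apply the tangent inequality to each vertex and its link; the gradient is summable. One-way infinite paths have probability zero by mass transport.

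**Step 2: evaluation.** Define
$$z_0=u_0,\qquad z_{i+1}=\frac1{3-u_0-z_i},\qquad f(t)=\frac1{3-u_0-t}+\frac\alpha{3-t}.$$
By (2),
$$\Psi_k=\sum_{i+j=k-1}f(z_i+z_j)+2\alpha z_k .$$
Consider a link at a path vertex with $i$ vertices on one side and $j$ on the other. The chain rule gives
$$\beta=(3-u_0-z_i-z_j)^{-2}+z_{i+1}^2w_{i+1,j-1}+z_{j+1}^2w_{j+1,i-1},$$
$$w_{i,-1}=\alpha,\qquad w_{i,j}=f'(z_i+z_j)+z_{i+1}^2w_{i+1,j-1}.$$
By monotonicity and Lemma V.3, the actual $y$ of this link lies between the values of $1/(3-z_i-z_j)$ computed with $u_0$ replaced by $3/8$ and by $0.393$.

These formulas give Table II. The $z_i$ increase with $i$. Since $w_{0,0}>\alpha$, the $w_{i,j}$ increase in both indices. So the rows for $k\ge5$ follow from the values for $k=4$ and the limits for infinite paths. As $\omega$ is convex in $(b,\eta)$, it suffices to evaluate it at the corners of each rectangle.

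**Table II. Bounds for the links of a path with $k$ vertices.**

| $k$ | Position | Links | $10^4b$ | $10^4\eta$ | $10^6\omega\le$ |
|---|---|---|---|---|---|
| 1 | | 3 | $[-88,-87]$ | $[-223,-149]$ | 208 |
| 2 | end | 4 | $[-33,-32]$ | $[-81,-27]$ | 28 |
| 3 | end | 4 | $[-12,-11]$ | $[-51,0]$ | 10 |
| 3 | inner | 1 | $[32,33]$ | $[70,103]$ | 41 |
| 4 | end | 4 | $[-5,-4]$ | $[-45,6]$ | 9 |
| 4 | inner | 2 | $[55,57]$ | $[102,131]$ | 77 |
| $\ge5$ | end | 4 | $[-5,1]$ | $[-45,8]$ | 11 |
| $\ge5$ or $\infty$ | inner | $k-2$ | $[55,102]$ | $[102,176]$ | 184 |

Direct evaluation shows that $U_1,\dots,U_5$ are at most
$$0.882040,\quad1.418794,\quad1.952293,\quad2.484664,\quad3.016701.$$

For longer paths, let $z=\lim z_i=(34-\sqrt{480})/26$ and $\delta_i=f(2z)-f(z+z_i)$. Convexity gives $f(z_i+z_j)\ge f(2z)-\delta_i-\delta_j$. We have $f(2z)>0.81463$, $z_6>0.46503$ and $\delta_0+\delta_1+\delta_2<0.04458$. Since $z-z_{i+1}\le z^2(z-z_i)$,
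$$\sum_{i\ge3}\delta_i\le\frac{f'(2z)(z-z_3)}{1-z^2}<0.00046 .$$
Hence $U_k\le0.53192k+0.3572$ for $k\ge6$, and $U_\infty\le0.53192$.

**Step 3: conclusion.** Table III bounds the brackets in (17) from below at two values of $\sigma$.

**Table III. Lower bounds for $10^6$ times the brackets in (17).**

| $\sigma$ | $k=1$ | 2 | 3 | 4 | 5 | $k\ge6$ | $\infty$ |
|---|---|---|---|---|---|---|---|
| 0.35498 | 4786 | 1014 | 16 | 6 | 33 | $366k-1896$ | 366 |
| 0.35496 | 4736 | 934 | $-94$ | $-134$ | $-137$ | $336k-1916$ | 336 |

The brackets increase with $\sigma$, and the first row is positive. So (17) forces $\sigma<0.35498$.

By Lemma III.2, the second row applies. Its $k$th entry is at least $200(k-6)$ and at least $1000(2.8-k)$. Let $\pi_d$ be the density of vertices of degree $d$, and let $\nu=\sum_{k<\infty}\nu_k$. Since $\pi_3=\sum k\nu_k+\nu_\infty$, (17) gives $2.8\nu\le\pi_3\le6\nu$. Counting links gives $4\pi_4=\pi_3+2\nu$. Hence $0.25\le\pi_4\le0.3$, and the mean degree is $3+\pi_4$. ∎

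**Theorem VI.2.** *The constants in Theorem III.3 satisfy*
$$0.35496<\sigma<0.35498,\qquad3.25\le\rho_c\le3.3 .$$
*In particular, for every $2\le\rho\le3.25$,*
$$\lim_{N\to\infty}H_{\min}(N,\rho)=\tfrac12[1-\sigma(\rho-2)].$$

*Proof.* Lemmas III.2 and VI.1 give the bounds on $\sigma$. Cores exist and form an extremal sequence. By uniform integrability and Lemmas V.1 and VI.1, their value of $2m/n$ tends to a number in $[3.25,3.3]$. Hence $\rho_c\ge3.25$.

Conversely, take any extremal sequence with $2m/n\to\rho>2$. Passing to its cores changes $m-n$ by $o(n)$ and does not increase $n$. Hence $\rho\le3.3$. The last assertion follows from Theorem III.3. ∎

## VII. Result Analysis

On $[2,3.25]$, the minimum $H_0(\rho)$ is more than $1.8$ times the bound $1/(2\rho)$ of [1]. As a lower bound, $H_0(\rho)$ also exceeds $1/(2(\rho-1))$ for $2<\rho\le3.8$. The next theorem describes the networks that attain it.

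**Theorem VII.1.** *Let $2<\rho\le\rho_c$. Consider connected graphs with $N\to\infty$, average degree tending to $\rho$, and $H_{\rm FO}\to H_0(\rho)$.*

1. *All but $o(N)$ vertices have degree one, three or four. Up to $o(1)$, the proportion of leaves lies between $1-(\rho-2)/1.25$ and $1-(\rho-2)/1.3$.*
2. *For every fixed $D$, all but $o(N)$ leaves are adjacent to vertices of degree greater than $D$.*
3. *Only $o(N)$ edges join two vertices of degree four. Only $o(N)$ vertices of degree three have three neighbours of degree three.*

*Proof.* By (3), adding $o(N)$ ground edges gives an extremal sequence. Pruning can lower $\Phi$ by only $o(N)$. So it makes $o(N)$ contractions, and deletes $o(N)$ leaves at vertices of current degree at most $D$. It also deletes only $o(N)$ leaves at the ground. Degrees never increase during pruning, so part 2 follows.

For each $D$, all but $o(N)$ vertices with degree in $[2,D]$ therefore reach the core with their degrees unchanged. Only $O(N/D)$ vertices have larger degree. Thus, up to $o(N)$ vertices, the core consists of the non-leaves with their original degrees.

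Every subsequence has a further subsequence to which Sections IV–VI apply. Along it, the core has $(\rho-2)N/(\bar d-2)+o(N)$ vertices, where $\bar d\in[3.25,3.3]$ is its limiting mean degree. Lemmas V.2 and V.3 now give parts 1 and 3. ∎

Thus, for $2<\rho<3.25$, no family of bounded maximum degree attains the minimum. At $\rho=3$, between $20\%$ and $23.1\%$ of the agents in an asymptotically optimal network are leaves attached to hubs.

## VIII. Conclusion

For unweighted networks with $2\le\rho\le3.25$, the least possible first-order coherence tends to $\frac12[1-\sigma(\rho-2)]$, and we have located $\sigma$ in an interval of length $2\cdot10^{-5}$. The linear law ends at a critical average degree between $3.25$ and $3.3$. For $2<\rho<3.25$, asymptotically optimal networks combine hubs that carry leaves with a core of degrees three and four. We have not obtained closed forms for $\sigma$ or $\rho_c$, and we do not determine the minimum for $\rho>\rho_c$.
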